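\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cx}{\leqslant_{\rm cx}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Degree heterogeneity lowers the minimum vertex cover density of the configuration model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A vertex cover of a graph is a set of vertices that meets every edge.
In the configuration model with a degree distribution $P$ of finite mean, the fraction of vertices in a minimum vertex cover (MVC) converges to an energy density $x(P)$.
Here we ask how $x(P)$ responds when the degrees are made more unequal at a fixed mean.
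We prove that $x$ is strictly decreasing in the convex order, with no assumption on replica symmetry.
In particular, for every integer $d\geqslant1$, the random $d$-regular graph has a strictly larger energy density than the graph with any other degree distribution of mean $d$, the Erd\H{o}s--R\'enyi (ER) graph included.
The proof rests on an identity for the probability that $k$ random vertices can be covered at once, and it extends beyond graphs.
If the ground set of any down-closed constraint is split at random into $N$ blocks of size at most $\Delta$, the expected maximum number of compatible blocks is Schur-convex in the block sizes, up to an error $17\Delta^2\sqrt N$.
For finite Poisson mixtures, compared at all scales in an ER background, we show that the convex order is also necessary.
Finally, we show that the long-range frustration formula for the above probability is inconsistent with the identity on ER graphs of mean degree at least $20$.
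\end{abstract}

\maketitle

\section{Introduction}

Many optimization problems on networks are studied through random graphs in which only the degrees are prescribed.
The optimum then becomes a function of the degree distribution.
For a hard problem this function is difficult to evaluate, but one may still hope to tell which of two distributions has the larger optimum.
We do so for the minimum vertex cover (MVC) problem.

A vertex cover of a graph $G$ on $N$ vertices is a set containing an end of each edge.
Its complement is an independent set, so an MVC has $N-\alpha(G)$ vertices, where $\alpha(G)$ is the independence number.
In the configuration model, each vertex carries a prescribed number of half-edges, and these are paired uniformly at random.
A vertex with a loop must be covered.
We write $P(k)$ for the limiting degree distribution, $c$ for its mean, and $Q(k)=kP(k)/c$.
The Poisson distribution with mean $c$ is $\Po(c)$, and the point mass at $d$ is $\delta_d$.

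We measure heterogeneity by the convex order.
The relation $P\cx P'$ means that every convex function has at least as large an expectation under $P'$ as under $P$.
Equivalently \cite{SS}, the two means agree and
\begin{equation}\label{eq:T}
T_j\equiv\sum_{k}(j-k)_+\,[P'(k)-P(k)]\geqslant0\qquad\text{for all }j\geqslant1 .
\end{equation}
For real random variables the same criterion holds with all real $j$.

We first recall the relevant rigorous results.
Bayati, Gamarnik and Tetali \cite{BGT} proved that $\alpha(G)/N$ converges on Erd\H{o}s--R\'enyi (ER) and random regular (RR) graphs.
Salez \cite[Theorem 1]{Salez} extended this as follows.
If the empirical degree distributions converge to $P$, and their means converge to the mean $c<\infty$ of $P$, then in the configuration model
\begin{equation}\label{eq:limit}
1-\alpha(G)/N\longrightarrow x(P)\qquad\text{almost surely},
\end{equation}
where the energy density $x(P)$ depends only on $P$.
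The ER and RR graphs have the limits $x(\Po(c))$ and $x(\delta_d)$.
Salez also showed that $x$ is Lipschitz, and convex under mixing of distributions.
These properties do not say which of two given distributions has the larger value.

For large $c$, Frieze \cite{Frieze} proved
\begin{equation}\label{eq:Frieze}
c\,[1-x(\Po(c))]=F(c)+o(1),\qquad F(c)\equiv2(\ln c-\ln\ln c+1-\ln2).
\end{equation}
RR graphs obey the same expansion \cite{FL}, so it does not separate the two ensembles.
Ding, Sly and Sun \cite{DSS} determined $x(\delta_d)$ exactly for large $d$.
The convex order was applied to the configuration model by Leskel\"a and Ngo \cite{LN}, who studied the giant component.
They found that its size is monotone under extra hypotheses, but not in general.

In statistical physics, the replica symmetric solution \cite{WH} was extended to general $P$ through the greedy leaf removal (GLR) procedure \cite{ZZ}.
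It treats the neighbors of a vertex as unfrustrated: if each of them can be covered in some MVC, then all of them can be covered in the same one.
Zhou \cite{Zhou} proposed that this fails because of long-range frustration (LRF).
Li, Zhao and Zhao \cite{LZZ} developed the LRF theory for arbitrary $P$.
Its central ingredient is an ansatz for the probability that the $k$ neighbors of a new vertex can be covered together.
They tested it on diluted RR graphs, ER graphs and scale-free networks.

Our question comes from that work.
Without any ansatz, what can be said about this probability as a function of $k$, and what follows for $x(P)$?
The answer has three parts.
\begin{enumerate}
\item[(1)] After a slight averaging over the degree sequence, the probability is asymptotically convex in $k$.
Hence $P\cx P'$ and $P\neq P'$ imply $x(P)>x(P')$, for all distributions of finite mean (Theorem \ref{th:main}).
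To our knowledge, even the special case $x(\delta_d)>x(\Po(d))$ had not been proved for all $d$.
\item[(2)] The non-strict comparison holds, with an explicit finite-size error, for every down-closed packing problem with randomly formed blocks of bounded size (Theorem \ref{th:general}).
\item[(3)] For finite Poisson mixtures, compared at all scales in an ER background, the convex order cannot be weakened (Theorem \ref{th:converse}).
As applications, we find two ensembles that the GLR theory ranks in the wrong order, and we show that the LRF ansatz fails on ER graphs with $c\geqslant20$.
\end{enumerate}
Two older ideas enter the proof.
One is that the run probabilities of a stationary binary sequence are convex, which underlies Kac's recurrence formula \cite{Kac}.
The other is that averaging over a small perturbation creates an invariance, as in the stochastic stability of spin glasses \cite{AC}.

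The paper is arranged as follows.
Section \ref{sec:model} introduces a model of ports and blocks.
Section \ref{sec:theory} derives the basic identity and the comparison theorems.
Section \ref{sec:result} applies them to standard ensembles and to the two physical theories.
Section \ref{sec:conclusion} concludes, and three calculations are given in the appendices.

\section{Model}\label{sec:model}

Consider a set of $L$ \emph{ports}, and a nonempty family $\K$ of sets of ports that is closed under taking subsets.
A \emph{block} is a set of ports, possibly empty.
Given a list of disjoint blocks, a selection of blocks is \emph{admissible} if its union belongs to $\K$.
Let $\alpha$ be the largest number of blocks in an admissible selection.
Ports lying in no block are \emph{free}.

A \emph{profile} $\bn=(n_0,\dots,n_\Delta)$ prescribes $n_k$ blocks of size $k$.
It uses $|\bn|\equiv\sum_k kn_k\leqslant L$ ports.
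Let $A(\bn)$ be the expectation of $\alpha$ when the blocks are chosen uniformly at random with this profile.

In the \emph{graph case}, $L$ is even, we fix a perfect matching of the ports, and $\K$ consists of the sets containing no matched pair.
Ports are half-edges, blocks are vertices, and $\alpha$ is the independence number.
An edge with a free end imposes no constraint.
By symmetry we may equally fix the blocks and choose the matching uniformly.
So for $|\bn|=L$ we recover the configuration model.

Other choices of $\K$ give other problems.
Suppose that the ports are divided into groups of arbitrary sizes.
If no group may be fully selected, $N-\alpha$ is the size of a minimum hitting set of a random hypergraph.
If at most one port per group may be selected, we obtain random set packing.

Let $e_k$ be the profile with a single block of size $k$, and put
\begin{equation}\label{eq:p}
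p_k(\bn)\equiv A(\bn+e_k)-A(\bn).
\end{equation}
Adding a block $S$ raises $\alpha$ by $0$ or $1$.
The gain is $1$ exactly when some optimal selection has a union $U$ with $U\cup S\in\K$.
Therefore
\begin{equation}\label{eq:mono}
1=p_0\geqslant p_1\geqslant p_2\geqslant\dots\geqslant0,
\qquad
|A(\bn)-A(\bn')|\leqslant\sum_k|n_k-n'_k| .
\end{equation}

In the graph case, $p_k$ is the probability that a new vertex of degree $k$ creates no loop and has all its neighbors in one MVC of the old graph.
This is the quantity modeled in \cite{LZZ}.
In that theory a neighbor is frozen as uncovered with probability $r_0$, and is a ``type-I'' unfrozen vertex with probability $r_{\rm g}$.
Any $s\geqslant1$ type-I vertices are taken to be simultaneously coverable with probability $2^{1-s}$.
This gives
\begin{equation}\label{eq:LRF}
p_k^{\rm LRF}=2\left(1-r_0-\tfrac12r_{\rm g}\right)^k-(1-r_0-r_{\rm g})^k .
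\end{equation}
Without frustration $r_{\rm g}=0$, and the sequence is geometric and hence convex.
With frustration it need not be convex.

\section{Theory}\label{sec:theory}

\subsection{Derivation of the basic identity}

The first step is to imitate a block of size $k$ by $k$ blocks of size one.
Take random blocks with profile $\bn$, and distinct random free ports $h_0,h_1,\dots$.
Add the singletons $\{h_0\},\{h_1\},\dots$ in this order, and let $Y_i\in\{0,1\}$ be the increase of $\alpha$ due to $\{h_i\}$.
For $j\geqslant1$ define
\begin{equation}
\pi_j(\bn)\equiv\Prob(Y_0=0,\ Y_1=\dots=Y_{j-1}=1,\ Y_j=0).
\end{equation}

\begin{lemma}\label{lem:identity}
For any $\K$, and any profile with at least $j+1$ free ports,
\begin{equation}\label{eq:identity}
p_{j-1}(\bn+e_1)-p_j(\bn+e_1)-p_j(\bn)+p_{j+1}(\bn)=\pi_j(\bn)\geqslant0 .
\end{equation}
\end{lemma}

\begin{proof}
The first $k$ singletons raise $\alpha$ by $k$ exactly when all of them can be added to one optimal selection of the old blocks.
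This is also the condition for the single block $\{h_0,\dots,h_{k-1}\}$ to raise $\alpha$ by one.
Hence $p_k(\bn)=\Prob(Y_0=\dots=Y_{k-1}=1)$.

After $\{h_0\}$ has been added, the blocks are uniformly random with profile $\bn+e_1$.
Hence also $p_k(\bn+e_1)=\Prob(Y_1=\dots=Y_k=1)$.
Equation (\ref{eq:identity}) is now inclusion--exclusion for the events $Y_0=1$ and $Y_j=1$, within the event $Y_1=\dots=Y_{j-1}=1$.
\end{proof}

If the shift by $e_1$ could be ignored, Lemma \ref{lem:identity} would say that $p_k$ is convex in $k$.
The shift cannot always be ignored.
Take four ports, and let $\K$ consist of the proper subsets of $\{1,2,3\}$, so that these three ports form a frustrated triple.
Block sizes $(2,2)$ give $A=1$, while the more unequal sizes $(1,3)$ give only $A=3/4$.

\subsection{Averaged equations}

We remove the shift by averaging.
Fix an integer $w\geqslant1$.
For a function $f$ of the profile and a real vector $\bu\in[0,\infty)^{\Delta+1}$, put
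\begin{equation}
\bar f(\bu)\equiv\E f(\lfloor\bu+w\mathbf U\rfloor),
\end{equation}
where $\mathbf U$ is uniform on $[0,1)^{\Delta+1}$ and the floor acts on each coordinate.

\begin{proposition}\label{pr:interp}
Let $\bu,\bu'\in[0,\infty)^{\Delta+1}$ have the same coordinate sum $M$, and let $|\bu|,|\bu'|\leqslant L-3w\Delta^2$.
Suppose that $\tau_j\equiv\sum_k(j-k)_+(u'_k-u_k)\geqslant0$ for $1\leqslant j\leqslant\Delta$.
Then, with $\bu_t=(1-t)\bu+t\bu'$,
\begin{equation}\label{eq:interp}
\bar A(\bu')-\bar A(\bu)\geqslant\sum_{j=1}^{\Delta-1}\tau_j\int_0^1\bar\pi_j(\bu_t)\,{\rm d}t-\frac{5M\Delta^2}{w}.
\end{equation}
\end{proposition}

\begin{proof}
The averaging uses at most $w\Delta^2$ extra ports, so all quantities below are defined.
The function $\bar A$ is continuous, and it is affine in each coordinate on every half-open unit cube of the integer lattice.
Let $\partial_k$ denote the right derivative in $u_k$.

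In one coordinate, the right derivative of $w^{-1}\int_u^{u+w}f(\lfloor s\rfloor)\,{\rm d}s$ is the average of $f(m+1)-f(m)$ over $m=\lfloor u\rfloor,\dots,\lfloor u\rfloor+w-1$.
This uniform law is within total variation distance $1/w$ of the law of $\lfloor u+wU\rfloor$.
Since $0\leqslant p_k\leqslant1$, we get
\begin{equation}\label{eq:deriv}
|\partial_k\bar A-\bar p_k|\leqslant1/w .
\end{equation}

Shifting $\lfloor\bu+w\mathbf U\rfloor$ by $e_1$ also moves its law by at most $1/w$, and $0\leqslant p_{j-1}-p_j\leqslant1$.
Averaging (\ref{eq:identity}) therefore gives $\bar p_{j-1}-2\bar p_j+\bar p_{j+1}\geqslant\bar\pi_j-1/w$.
With (\ref{eq:deriv}) and (\ref{eq:mono}), we obtain for $1\leqslant j<\Delta$
\begin{equation}\label{eq:second}
(\partial_{j-1}-2\partial_j+\partial_{j+1})\bar A\geqslant\bar\pi_j-\frac5w,
\qquad
(\partial_{\Delta-1}-\partial_\Delta)\bar A\geqslant-\frac2w .
\end{equation}

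Extend the definition of $\tau_j$ to all integers $j$.
Then $u'_k-u_k=\tau_{k-1}-2\tau_k+\tau_{k+1}$ and $\tau_{-1}=\tau_0=0$.
Equality of the coordinate sums gives $\tau_{\Delta+1}=\tau_\Delta$.
Thus
\begin{equation}
\bu'-\bu=\sum_{j=1}^{\Delta-1}\tau_j\,(e_{j-1}-2e_j+e_{j+1})+\tau_\Delta\,(e_{\Delta-1}-e_\Delta).
\end{equation}
The segment $\bu_t$ meets finitely many cubes, so the chain rule applies at all but finitely many $t$.
Integrating (\ref{eq:second}) along the segment, and using $\sum_{j\leqslant\Delta}\tau_j\leqslant M\Delta^2$, proves (\ref{eq:interp}).
\end{proof}

\subsection{Comparison of two degree distributions}

To obtain a strict inequality we need $\pi_j$ to be positive.
The following bound is proved in Appendix A.

\begin{lemma}\label{lem:positive}
In the graph case, fix $j\geqslant1$ and put $q_k=kn_k/L$.
As $L\to\infty$, uniformly over profiles with at least $j+1$ free ports,
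\begin{equation}
\pi_j(\bn)\geqslant q_j^2\left(\tfrac12q_jq_{j+1}\right)^{3(j-1)}-o(1),
\end{equation}
with the convention $0^0=1$.
\end{lemma}

\begin{theorem}\label{th:main}
Let $P\cx P'$ be degree distributions with mean $0<c<\infty$.
Let $T_j$ be as in (\ref{eq:T}), and put $Q_t(k)=k[(1-t)P(k)+tP'(k)]/c$.
Then
\begin{equation}\label{eq:main}
x(P)-x(P')\geqslant\sum_{j\geqslant1}T_j\int_0^1Q_t(j)^2\left[\tfrac12Q_t(j)Q_t(j+1)\right]^{3(j-1)}{\rm d}t\geqslant0 .
\end{equation}
Moreover, $x(P)>x(P')$ unless $P=P'$.
\end{theorem}

\begin{proof}
Choose degree sequences of length $N$ that approach $P$ and $P'$ in the sense of (\ref{eq:limit}).
By adding $o(N)$ to one entry of each, we may give them the same even sum $L=cN+o(N)$.

Fix $\Delta\geqslant3$ and $0<\epsilon<1$.
Let each vertex of degree above $\Delta$ keep only $\Delta$ random ports, and make its other ports free.
This changes $\alpha$ by at most the number of such vertices.
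Let $P_\Delta$ and $P'_\Delta$ be the correspondingly truncated distributions.
Truncation leaves $T_j$ unchanged for $j\leqslant\Delta$.

Apply Proposition \ref{pr:interp} with
\[
\bu=(1-\epsilon)NP_\Delta,\qquad\bu'=(1-\epsilon)NP'_\Delta,\qquad w=\lceil\sqrt N\rceil .
\]
Its hypotheses hold for large $N$, with $\tau_j=(1-\epsilon)NT_j$, and its error term is $o(N)$.
By (\ref{eq:limit}) and (\ref{eq:mono}),
\[
\left|\bar A(\bu)/N-[1-x(P)]\right|\leqslant\epsilon+\sum_{k>\Delta}P(k)+o(1),
\]
and the same holds for $\bu'$ and $P'$.
Every profile in the average at $\bu_t$ has $q_k=(1-\epsilon)Q_t(k)+o(1)$ for $k<\Delta$, uniformly in $t$.
Use Lemma \ref{lem:positive} for $j\leqslant\Delta-2$, and drop the nonnegative term $j=\Delta-1$.
Letting $N\to\infty$, then $\epsilon\to0$, and then $\Delta\to\infty$ gives (\ref{eq:main}).

Now let $P\neq P'$.
The sequence $T_j$ is not identically zero, and $T_0=0$.
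It tends to zero because the means are finite and equal.
Let $j\geqslant1$ be the smallest index at which it is maximal.
Then $P'(j)-P(j)=T_{j-1}-2T_j+T_{j+1}<0$, so $P(j)>0$.
For $0<\eta\leqslant\min\{T_j,P(j)/2\}$, put
\[
P''=P+\eta\,(\delta_{j-1}-2\delta_j+\delta_{j+1}).
\]
Criterion (\ref{eq:T}) gives $P\cx P''\cx P'$.
For the pair $(P,P'')$, both $Q_t(j)$ and $Q_t(j+1)$ are positive when $0<t<1$.
Hence (\ref{eq:main}) gives $x(P)>x(P'')\geqslant x(P')$.
\end{proof}

\subsection{Comparison for general constraints}

The graph structure was used above only for the existence of the limit and for strictness.
The comparison itself holds for every $\K$.

\begin{theorem}\label{th:general}
Let $\K$ be any nonempty down-closed family on $L$ ports.
Let $\bn$ and $\bn'$ each have $N$ blocks of size at most $\Delta$ and use at most $L$ ports.
If $\bn/N\cx\bn'/N$, that is, if the block sizes of $\bn'$ majorize those of $\bn$, then
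\begin{equation}
A(\bn)\leqslant A(\bn')+17\Delta^2\sqrt N .
\end{equation}
\end{theorem}

\begin{proof}
Condition (\ref{eq:T}) at $j=1$ gives $n_0\leqslant n'_0$.
Each empty block contributes exactly one to $\alpha$, so we may remove $n_0$ of them from both profiles.
We may therefore assume $|\bn|=|\bn'|\geqslant N\geqslant1$.

Put $w=\lceil\sqrt N\rceil\leqslant2\sqrt N$ and $\epsilon=3w\Delta^2/N$.
If $\epsilon\geqslant1$, the claim follows from $A(\bn)\leqslant N$.
Otherwise Proposition \ref{pr:interp} applies to $\bu=(1-\epsilon)\bn$ and $\bu'=(1-\epsilon)\bn'$.
Since a new block raises $A$ by an amount in $[0,1]$,
\[
A(\bn)\leqslant\bar A(\bu)+\epsilon N+\Delta+1,\qquad\bar A(\bu')\leqslant A(\bn')+w(\Delta+1).
\]
The total error is at most $3w\Delta^2+(w+1)(\Delta+1)+5N\Delta^2/w\leqslant17\Delta^2\sqrt N$.
\end{proof}

Appendix C gives the corresponding inequality for the free energy at positive temperature.

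\section{Result}\label{sec:result}

\subsection{Random graph models}

Theorem \ref{th:main} orders three of the families of degree distributions used in \cite{LZZ}.
Diluted $K$-regular graphs of mean degree $c\leqslant K$ have the binomial distribution $B_K=\mathrm{Bin}(K,c/K)$.
ER graphs have $\Po(c)$.
The static scale-free model with exponent $\gamma>2$ has the mixed Poisson distribution $S_\gamma$ with parameter $c(1-\xi)U^{-\xi}$, where $\xi=1/(\gamma-1)$ and $U$ is uniform on $(0,1)$.

\begin{corollary}
Fix $0<c<\infty$.
Among all degree distributions with mean $c$, the unique maximizer of $x$ is the one supported on $\{\lfloor c\rfloor,\lceil c\rceil\}$.
For integers $K\geqslant c$ and exponents $\gamma>\gamma'>2$,
\begin{equation}
x(B_K)>x(B_{K+1})>x(\Po(c))>x(S_\gamma)>x(S_{\gamma'}).
\end{equation}
\end{corollary}

\begin{proof}
The distribution on $\{\lfloor c\rfloor,\lceil c\rceil\}$ is least in the convex order.
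This is Jensen's inequality for the piecewise linear interpolation of a convex sequence.

Among sums of $K+1$ independent Bernoulli variables with total mean $c$, the binomial is greatest in the convex order \cite{Hoeffding}.
Thus $B_K\cx B_{K+1}$, and letting $K\to\infty$ along this chain gives $B_{K+1}\cx\Po(c)$.

For $0\leqslant\xi<\xi'<1$, the decreasing functions $(1-\xi)u^{-\xi}$ and $(1-\xi')u^{-\xi'}$ have integral one on $(0,1)$ and cross once.
The second is larger near zero, so the mixing variables increase with $\xi$ in the convex order \cite{SS}.
Poisson mixing preserves this order, because $\E(j-\Po(z))_+$ is convex in $z$.
All the distributions are distinct, and Theorem \ref{th:main} applies.
\end{proof}

Thus any upper bound on the MVC density of random $d$-regular graphs holds for every degree distribution of mean $d$.
For large $d$, the explicit value of \cite{DSS} is the exact maximum over all such distributions.

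\subsection{Necessity of the convex order, and comparison with the GLR theory}

Let $W$ be a positive random variable with finitely many values, and let $\Po(cW)$ be the corresponding Poisson mixture.
For $0<\eta<c$, we add a small number of such vertices to an ER background:
\begin{equation}
P_{c,\eta,W}\equiv\left(1-\frac\eta c\right)\Po(c)+\frac\eta c\,\Po(cW).
\end{equation}
The following estimate is proved in Appendix B.

\begin{lemma}\label{lem:large}
For fixed $\eta$ and $W$, as $c\to\infty$,
\begin{equation}
-\frac{\eta^2}8-o(1)\leqslant c\,[1-x(P_{c,\eta,W})]-F(c)-\eta\,\E(1-2W)_+\leqslant o(1).
\end{equation}
\end{lemma}

So, to first order in $\eta$, an added vertex of expected degree $cW$ contributes $(1-2W)_+$ to the independence number.
After rescaling, these are exactly the test functions of the convex order.

\begin{theorem}\label{th:converse}
Let $W$ and $W'$ be positive, finitely valued and of equal mean.
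Then $W\cx W'$ if and only if $x(P_{c,\eta,sW})\geqslant x(P_{c,\eta,sW'})$ for all $s>0$ and $0<\eta<c$.
\end{theorem}

\begin{proof}
If $W\cx W'$, the degree distributions are ordered in the same way, and Theorem \ref{th:main} applies.
Otherwise $\E(t-W)_+>\E(t-W')_+$ for some $t>0$.
With $s=1/(2t)$ this reads $\E(1-2sW)_+>\E(1-2sW')_+$.
By Lemma \ref{lem:large}, $x(P_{c,\eta,sW})<x(P_{c,\eta,sW'})$ for small $\eta$ and large $c$.
\end{proof}

The GLR theory predicts monotonicity in a weaker order.
Its energy density \cite{ZZ,LZZ} for a distribution $P$ of mean $\bar c$ can be written as
\begin{equation}\label{eq:GLR}
1-x_{\rm GLR}(P)=\min_{0\leqslant r\leqslant1}\Big[\sum_kP(k)(1-r)^k+\tfrac12\bar c\,r^2\Big].
\end{equation}
Indeed the bracket is convex in $r$, and it is stationary at the solution of the cavity equation $r=\sum_kQ(k)(1-r)^{k-1}$.
At a fixed mean, $x_{\rm GLR}$ therefore decreases whenever the generating function of $P$ increases.

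The true energy density does not have this property.
Let $W$ equal $2$ or $4$ with probabilities $3/4$ and $1/4$, and let $W'$ equal $1$ or $3$ with probabilities $1/4$ and $3/4$.
Put $P=P_{c,1/2,W/6}$ and $P'=P_{c,1/2,W'/6}$.
These distributions have the same mean and variance.
Since $\E z^{W'}-\E z^W=z(1-z)^3/4$, the generating function of $P'$ is strictly larger on $[0,1)$.
On the other hand, $\E(1-W/3)_+=1/4$ and $\E(1-W'/3)_+=1/6$, and $\eta/12>\eta^2/8$ at $\eta=1/2$.
By (\ref{eq:GLR}) and Lemma \ref{lem:large}, for all large $c$,
\begin{equation}
x_{\rm GLR}(P)>x_{\rm GLR}(P'),\qquad\text{but}\qquad x(P)<x(P').
\end{equation}

\subsection{Comparison with the LRF theory}

On ER graphs no additional averaging is needed.
Let $G$ be the ER graph with $N$ vertices and edge probability $c/N$.
Let $\hat p_k$ be the probability that $k$ given vertices lie in a common MVC of $G$.

\begin{proposition}\label{pr:ER}
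For fixed $c>0$ and $j\geqslant1$, we have $\hat p_{j-1}-2\hat p_j+\hat p_{j+1}\geqslant-o(1)$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Delete vertices $v_0,v_1,\dots,v_j$ in turn.
Put $Y_i=1$ if deleting $v_i$ leaves the independence number unchanged, and $Y_i=0$ otherwise.
Then $\hat p_k=\Prob(Y_0=\dots=Y_{k-1}=1)$.
The analogous probability for $G-v_0$ is $\hat p'_k=\Prob(Y_1=\dots=Y_k=1)$.
As in Lemma \ref{lem:identity}, $\hat p'_{j-1}-\hat p'_j-\hat p_j+\hat p_{j+1}\geqslant0$.

It remains to show $\hat p'_k=\hat p_k+o(1)$.
Each is the expected fraction of $k$-sets that lie in a common MVC.
This fraction changes by $O(1/N)$ when an isolated vertex is added.
Up to isomorphism, $G-v_0$ plus an isolated vertex has the law of $G$ reweighted by its number of isolated vertices.
That number divided by its mean tends to one in $L^1$, so the two laws have total variation distance $o(1)$.
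\end{proof}

The ansatz (\ref{eq:LRF}) gives $p_0^{\rm LRF}-2p_1^{\rm LRF}+p_2^{\rm LRF}=r_0^2-r_{\rm g}^2/2$.
It can therefore be the limit of $\hat p_k$ only if
\begin{equation}\label{eq:constraint}
r_{\rm g}\leqslant\sqrt2\,r_0 .
\end{equation}
Put $a=cr_0$ and $g=cr_{\rm g}$.
The self-consistent equations of \cite{LZZ} on ER graphs are $a=c\,{\rm e}^{-a-g}(2{\rm e}^{g/2}-1)$ and $g=a(a-c\,{\rm e}^{-a-g})$.
For $g>0$ they give
\begin{equation}
a^2=g+\frac{g/2}{{\rm e}^{g/2}-1},\qquad
c=\frac{a\,{\rm e}^{a+g}}{2{\rm e}^{g/2}-1},\qquad
\frac{r_{\rm g}^2}{r_0^2}=g\left(1-\frac1{2{\rm e}^{g/2}-1}\right).
\end{equation}
All three quantities increase with $g$.
At $g=5/2$ we find $c=19.95\ldots$ and $r_{\rm g}^2/r_0^2=2.08\ldots$.
Hence, for $c\geqslant20$, every solution with $r_{\rm g}>0$ violates (\ref{eq:constraint}).

This conclusion concerns the ansatz as formulated in \cite{LZZ}, where freezing refers to all MVCs of the graph.
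It does not apply directly to the version in \cite{Zhou}, which is restricted to one macroscopic state.

\section{Conclusion}\label{sec:conclusion}

Whatever frustration is present among the ground states, the expected cost $1-p_k$ of a new vertex is asymptotically concave in its degree after a slight averaging.
This fact orders the MVC densities of configuration models with finite mean degree, and it identifies the most regular distribution as the unique extreme case.
It also gives an exact test for mean-field theories of frustration.

We have not determined the optimal error in Theorem \ref{th:general}.
The example with four ports shows only that it cannot be zero.
The explicit gap in (\ref{eq:main}) is very small at large degrees, and finding its true size is a natural next step.

\section*{Appendix A: Proof of Lemma \ref{lem:positive}}

Fix the blocks and the free ports $h_0,\dots,h_j$, and choose the matching uniformly.
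Let $H$ be the resulting multigraph on the blocks, and put $s=3(j-1)$.
Let $\mathcal E$ be the following event.
The partners of $h_0$ and $h_j$ lie in distinct blocks $v$ and $v'$ of size $j$.
The partners of $h_1,\dots,h_{j-1}$, and of the other $2(j-1)$ ports of $v$ and $v'$, lie in $s$ distinct blocks of size $j+1$.
Call these $s$ blocks \emph{marked}.
Revealing the $s+2$ partners one at a time gives
\[
\Prob(\mathcal E)=q_j^2q_{j+1}^s+O(1/L).
\]

Suppose that $\mathcal E$ holds, and that $H'=H-v-v'$ has a maximum independent set $I$ containing no marked block.
Then $I\cup\{v,v'\}$ is independent, so $\alpha(H)=|I|+2$.
The singleton $\{h_0\}$ is adjacent to $v$, and $\{h_j\}$ is adjacent to $v'$.
After $\{h_0\},\dots,\{h_i\}$ have been added, the independence number is therefore at most $|I|+2+\min\{i,j-1\}$.
This value is attained by $I\cup\{v,v'\}$ together with those of $\{h_1\},\dots,\{h_{j-1}\}$ that are present.
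Thus $(Y_0,\dots,Y_j)=(0,1,\dots,1,0)$.

It remains to bound the conditional probability that some MVC of $H'$ contains all the marked blocks.
For $j=1$ it equals one.
For $j\geqslant2$ we may assume $q_j,q_{j+1}\geqslant L^{-1/2}$, since otherwise the lemma is trivial.
Condition on $\mathcal E$ and on the revealed pairs.
The remaining $L'=L-2(s+2)$ ports are matched uniformly.
Let $J$ consist of the marked blocks and the $n_j-2$ blocks of size $j$ in $H'$, and put $m=|J|$.
Each block of $J$ has $j$ remaining ports, so these blocks are exchangeable.

The expected number of edges with both ends in $J$ is $jm(jm-1)/[2(L'-1)]$, and a vertex of $J$ covers at most $j$ of them.
Let $C$ be a uniformly random MVC of $H'$, and put $z=|C\cap J|$.
Then
\[
\frac{\E z}{m}\geqslant\frac{jm-1}{2(L'-1)}=\frac{q_j}2-o(1).
\]
By exchangeability and Jensen's inequality, $C$ contains all the marked blocks with probability
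\[
\E\left[\binom zs\Big/\binom ms\right]\geqslant\E\left(\frac{(z-s)_+}m\right)^s\geqslant\left(\frac{q_j}2\right)^s-o(1),
\]
where we used $m\to\infty$.
Multiplying by $\Prob(\mathcal E)$ proves the lemma.

\section*{Appendix B: Proof of Lemma \ref{lem:large}}

We use the Poisson multigraph of Norros and Reittu \cite{NR}.
Among $N$ vertices, take $\eta N/c+O(1)$ \emph{special} ones, whose weights $\omega_v$ follow the proportions of $W$.
The other, \emph{ordinary} vertices have weight one.
Put $b=cN/\sum_v\omega_v$, so that $b=c+O(1)$.
Join distinct $u,v$ by a Poisson number of edges with mean $b\omega_u\omega_v/N$.
Give $v$ a Poisson number of loops with mean $b\omega_v^2/(2N)$, all these numbers being independent.

Given its degrees, this graph is a configuration model.
Its empirical degree distribution and mean degree converge in probability to those of $P_{c,\eta,W}$, so (\ref{eq:limit}) identifies its limiting energy density.
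The expected number of loops is bounded in $N$, and we ignore them.
Below, $N\to\infty$ first, and $o(1)$ refers to the subsequent limit $c\to\infty$.

\emph{Upper bound.}
Fix $\delta>0$.
Let $J$ be a set of special vertices of total weight $mN/c$; the number $m$ is bounded uniformly in $J$ and $c$.
Put $\ell=\lceil(F(c)-2m+\delta)N/c\rceil$ and $a=\ell c/N$.
The expected number of independent sets of $\ell$ ordinary vertices with no edge to $J$ is at most
\[
\left(\frac{{\rm e}N}\ell\right)^{\ell}\exp\left\{-\frac bN\left[\binom\ell2+\frac{\ell mN}c\right]\right\}
=\exp\left\{\ell\left[\ln\frac{{\rm e}c}a-\frac bc\left(\frac a2+m\right)\right]+O_c(1)\right\}.
\]
Here $a=(2+o(1))\ln c$, so $\ln({\rm e}c/a)=F(c)/2+o(1)$.
Also $(b/c)(a/2+m)=F(c)/2+\delta/2+o(1)$.
For large $c$, the expectation is thus at most $\exp\{-\delta N\ln c/(4c)+O_c(1)\}$.

There are $2^{\eta N/c+O(1)}$ choices of $J$, so a union bound applies when $c$ is large.
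With high probability, every independent set, with special part $J$ say, has size at most
\[
(F(c)+\delta)\frac Nc+\sum_{v\in J}(1-2\omega_v)\leqslant\left[F(c)+\delta+\eta\,\E(1-2W)_+\right]\frac Nc+O(1).
\]
Since $\delta$ is arbitrary, this is the upper bound.

\emph{Lower bound.}
Let $J$ be the set of special vertices of weight below $1/2$.
Its total weight is $mN/c+O(1)$, where $m=\eta\,\E[W;W<1/2]\leqslant\eta/2$.
The expected number of edges inside $J$ is at most $(\eta^2/8+o(1))N/c$.
Deleting one end of each leaves an independent set of expected size at least $[\eta\,\Prob(W<1/2)-\eta^2/8-o(1)]N/c$.

The fraction of vertices that are ordinary and have no neighbor in $J$ converges to $\kappa={\rm e}^{-m}+o(1)$.
These vertices induce an ER graph of limiting mean degree $\kappa b$.
By (\ref{eq:Frieze}), it has an independent set of size
\[
\kappa N\,\frac{F(\kappa b)+o(1)}{\kappa b}=\left[F(c)-2m+o(1)\right]\frac Nc .
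\]
The union of the two sets is independent.
Since $\eta\,\Prob(W<1/2)-2m=\eta\,\E(1-2W)_+$, the lower bound follows.

\section*{Appendix C: Positive temperature}

For $\lambda>0$, let $Z=\sum_I\lambda^{|I|}$, where $I$ runs over the admissible selections.
In the graph case with $\lambda={\rm e}^\beta$, this is ${\rm e}^{\beta N}$ times the partition function of vertex covers at inverse temperature $\beta$.
We show that, under the hypotheses of Theorem \ref{th:general},
\begin{equation}\label{eq:temp}
\E_{\bn}\ln Z\leqslant\E_{\bn'}\ln Z+O_{\lambda,\Delta}\big(\sqrt N\ln(N+1)\big).
\end{equation}

Remove the common empty blocks as before; each contributes $\ln(1+\lambda)$.
Introduce one more kind of block, a \emph{heavy singleton}, which has weight $N$ in place of $\lambda$.
Count these by an extra coordinate of the profile, with unit vector $e_*$.
Redefine $A$ as $\E\ln Z$, and keep the definition (\ref{eq:p}).

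Let $\mu(S)$ be the Gibbs probability that the selected union remains in $\K$ when a set $S$ of free ports is added to it.
Then $p_k=\E\ln[1+\lambda\mu(S)]$ for a random $k$-set $S$.
In particular, $0\leqslant p_{k+1}\leqslant p_k\leqslant\ln(1+\lambda)$.

Now add $h_0,h_1,\dots$ as heavy singletons.
The singleton $\{h_i\}$ multiplies $Z$ by $(1+N){\rm e}^{-X_i}$, where $0\leqslant X_i\leqslant\ln(1+N)$.
Let $S=\{h_0,\dots,h_{k-1}\}$.
Expanding over the selected heavy singletons shows that ${\rm e}^{-(X_0+\dots+X_{k-1})}$ is the average of $\mu(S')$, where $S'$ keeps each element of $S$ independently with probability $N/(N+1)$.
This average is within $k/N$ of $\mu(S)$.
With $\phi(y)=\ln(1+\lambda{\rm e}^{-y})$, we get
\[
p_k(\bn)=\E\phi(X_0+\dots+X_{k-1})+O(1/N),\qquad
p_k(\bn+e_*)=\E\phi(X_1+\dots+X_k)+O(1/N).
\]

Since $\phi$ is convex and $X_0,X_j\geqslant0$,
\[
\phi(y)-\phi(y+X_j)-\phi(X_0+y)+\phi(X_0+y+X_j)\geqslant0 .
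\]
Take $y=X_1+\dots+X_{j-1}$.
The left side of (\ref{eq:identity}), with $e_*$ in place of $e_1$, is then at least $-O(1/N)$.

The proof of Proposition \ref{pr:interp} now applies, with the extra coordinate equal to zero along the segment and averaged like the others.
It gives $\bar A(\bu')-\bar A(\bu)\geqslant-O_{\lambda,\Delta}(N/w+1)$.
The averaging adds at most $w$ heavy singletons.
They fit in the reserve of $3w\Delta^2$ ports, and they change $A$ by at most $w\ln(N+1)$.
Choosing $w$, $\bu$ and $\bu'$ as in the proof of Theorem \ref{th:general} yields (\ref{eq:temp}).

\end{document}
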